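\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bk}{\mathbf k}
\newcommand{\bme}{\mathbf m}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Dom}{\operatorname{Dom}}

\begin{document}
\title{An Exponential Stability Criterion and Sharp Decay Rates for a Heat and
Piezoelectric Beam Interaction with Two, One or No Feedback Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
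\maketitle

\begin{abstract}
A heat-conducting rod joined to a magnetizable piezoelectric beam is known to be
exponentially stable when the strain and voltage controllers at the tip both have
a positive direct gain. This paper allows either gain to vanish. It treats static
feedback, and hybrid feedback whose transfer function is stable with positive real
part. Exponential stability holds if and only if both direct gains are positive, or
exactly one is positive and the ratio of the wave speeds is a quotient of integers
of different parity. The optimal exponential rate is identified. For all other
ratios, no control law producing a single square-integrable input is exponentially
stabilizing. Nevertheless, for all these ratios the strain controller alone makes
the energy of classical solutions decay like $t^{-4}$, and this exponent is optimal.
The same holds for a voltage controller with positive direct gain, except on one
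explicit hypersurface of material parameters. For badly approximable ratios, the
exact rate under that controller is $t^{-1}$ on the hypersurface, while the exact
open-loop rate is $t^{-4/3}$.
\end{abstract}

\section{Introduction}

A piezoelectric beam converts mechanical strain into electric charge and back. When
magnetic effects are kept in the model, the beam carries two families of waves with
different speeds. A single controller at the tip senses only one combination of the
two, so its effect depends on how nearly their frequencies coincide. For a clamped
beam with a voltage controller, Morris and \"Ozer \cite{MO} found that the deciding
quantity is the ratio of the speeds. A quotient of integers of different parity gives
exponential stability, whereas a quotient of odd integers leaves undamped modes. For
irrational ratios, polynomial decay under Diophantine assumptions is proved in
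\cite{O}, and in \cite{ANOR} for a beam connected to a damped elastic rod.

Heat conduction is a second, weak source of damping. A single string attached to a
heat-conducting rod loses energy at the optimal rate $t^{-4}$ \cite{ZZ,BPS}. For
networks with several strings, upper bounds under irrationality conditions are given
in \cite{HZ} and, through an abstract resolvent bound for passive couplings, in
\cite{NPS}. Two-sided estimates for a reduced resolvent of the networks of \cite{NPS}
are obtained in \cite{Zhou}, without a transfer to the full resolvent.

\"Ozer, Khalilullah and Rasaq \cite{OKR} introduced the interaction of a
heat-conducting rod with a magnetizable beam. Using Lyapunov functions, they proved
exponential stability with two controllers, static or hybrid, and regarded both
controllers as necessary. The same two designs are studied in \cite{thesis}. A variant
with distributed fractional damping and other boundary conditions is treated in
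\cite{ISV}. The question addressed here is what the heat and the controllers achieve
together when one or both direct gains are removed.

\subsection{The Coupled PDE Model}
Let $l_1,l_2,\kappa,\rho,\mu,\alpha_1,\beta,\gamma$ be positive constants, and put
\[
\alpha=\alpha_1+\gamma^2\beta,\qquad
M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
A=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix}.
\]
Let $z$ be the temperature of the rod, $v$ the longitudinal displacement of the beam,
and $p$ the charge at its electrodes. With $u=(v_x,p_x)^{\rm T}$ and
$w=(v_t,p_t)^{\rm T}$, the model of \cite{OKR} is
\begin{equation}\label{main}
\left\{\begin{array}{ll}
z_t=\kappa z_{xx},& x\in(-l_1,0),\\
u_t=w_x,\qquad Mw_t=Au_x,& x\in(0,l_2),\\
z(-l_1,t)=0,\qquad w(0,t)=(z(0,t),0)^{\rm T},\\
\kappa z_x(0,t)=(Au)_1(0,t),\qquad Au(l_2,t)=(g_1(t),g_2(t))^{\rm T}.
\end{array}\right.
\end{equation}
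Here $g_1$ is the strain controller and $g_2$ is the voltage controller. States are
complex valued, and $h\cdot h'=h^{\rm T}h'$ is bilinear. The energy space
$\mathrm H_0=L^2(-l_1,0)\times L^2(0,l_2)^4$ has the norm
\[
\|(z,u,w)\|^2=\int_{-l_1}^0|z|^2dx+\int_0^{l_2}(Au\cdot\bar u+Mw\cdot\bar w)\,dx .
\]
Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the material and
on the controller, but not on the frequency, the time or the state.

\subsection{Modal Formulation}
The matrix $M^{-1/2}AM^{-1/2}$ is positive definite and not diagonal. Hence it equals
$OV^2O^{\rm T}$, where $V=\diag(\nu_1,\nu_2)$ with $\nu_1>\nu_2>0$, and $O$ is the
rotation by an angle $\phi$ with $\sin\phi\cos\phi\ne0$. The travel times are
$\tau_j=l_2/\nu_j$. The ratio of the wave speeds is
\[
\theta=\frac{\nu_1}{\nu_2}=\frac{\tau_2}{\tau_1}>1,\qquad
\theta+\frac1\theta=\frac{\alpha\mu+\beta\rho}{\sqrt{\rho\mu\alpha_1\beta}} .
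\]
Call $\theta$ \emph{mixed} if it is a quotient of two integers of different parity, and
\emph{odd} if it is a quotient of two odd integers. Every $\theta$ is mixed, odd or
irrational.

Put $R=M^{-1/2}OV^{-1/2}$. Its rows are
\[
\bme=\rho^{-1/2}\big(\nu_1^{-1/2}\cos\phi,\,-\nu_2^{-1/2}\sin\phi\big),\qquad
\be=\mu^{-1/2}\big(\nu_1^{-1/2}\sin\phi,\ \nu_2^{-1/2}\cos\phi\big),
\]
regarded below as column vectors. Their entries $m_j,e_j$ are nonzero. Let $\ba$ be the
first column of $R^{-1}$, so that $\ba\cdot\be=0$. In the variables $y=R^{-1}w$ and
$f=R^{\rm T}Au$, we have $w_1=\bme\cdot y$ and $w_2=\be\cdot y$. The beam equations and
the conditions at the joint become
\begin{equation}\label{modal}
y_t=Vf_x,\qquad f_t=Vy_x,\qquad y(0)=z(0)\ba,\qquad \kappa z_x(0)=\ba\cdot f(0).
\end{equation}
Since $\nu_1\ne\nu_2$, we have $|m_1e_1|\ne|m_2e_2|$. Moreover,
$\nu_1^2\nu_2^2=\alpha_1\beta/(\rho\mu)$ and
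\[
\frac\alpha\rho-\nu_1\nu_2=\nu_1^2\cos^2\phi+\nu_2^2\sin^2\phi-\nu_1\nu_2
=(\nu_1-\nu_2)(\nu_1\cos^2\phi-\nu_2\sin^2\phi).
\]
Therefore $e_1^2=e_2^2$ if and only if
\begin{equation}\label{deg}
\mu\alpha^2=\rho\,\alpha_1\beta .
\end{equation}

\subsection{Static and Hybrid Feedback Designs}
For \emph{direct gains} $\xi_1\ge0$ and $d\ge0$, consider
\begin{equation}\label{fb}
g_1=-\xi_1w_1(l_2),\qquad g_2=-\vec c^{\,\rm T}\vec q-d\,w_2(l_2),\qquad
\vec q_t=\mathbf A\vec q+\vec b\,w_2(l_2),
\end{equation}
with $\vec q\in\mathbb C^{n_c}$ and real coefficients. Let
$G(\lambda)=d+\vec c^{\,\rm T}(\lambda-\mathbf A)^{-1}\vec b$. Throughout, \eqref{fb}
is one of the following designs.

\smallskip\noindent\textbf{Static feedback:} $n_c=0$ and $G\equiv d$. The choice
$\xi_1=d=0$ is the \emph{open loop}.

\smallskip\noindent\textbf{Hybrid feedback:} $\mathbf A$ is Hurwitz,
$(\mathbf A,\vec b,\vec c)$ is controllable and observable, and $\re G(i\omega)>0$ for
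all $\omega\in\mathbb R$.

\smallskip
The \emph{type} of a design is the number of positive gains among $\xi_1$ and $d$. The
theorems of \cite{OKR} concern type 2 only, since their hybrid theorem needs
$d\ge\Gamma$ and $\re G(i\omega)>\Gamma$ with $\Gamma>0$. Call the system
\emph{degenerate} if $\xi_1=0$ and \eqref{deg} holds.

In the hybrid case, the positive real lemma \cite[Lemma 6.2]{Kh} gives a real symmetric
$P>0$ such that
\begin{equation}\label{kyp}
\re\big[P(\mathbf A\vec q+\vec b\zeta)\cdot\overline{\vec q}\,\big]
\le\re\big[(\vec c^{\,\rm T}\vec q+d\zeta)\bar\zeta\,\big],
\qquad \vec q\in\mathbb C^{n_c},\ \zeta\in\mathbb C .
\end{equation}
For $X=(z,u,w,\vec q)\in\mathrm H=\mathrm H_0\times\mathbb C^{n_c}$, put
$\|X\|^2=\|(z,u,w)\|^2+P\vec q\cdot\overline{\vec q}$. The energy is
$E(t)=\frac12\|X(t)\|^2$. The closed-loop operator is
\[
\cA X=\big(\kappa z_{xx},\ w_x,\ M^{-1}Au_x,\ \mathbf A\vec q+\vec b\,w_2(l_2)\big).
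\]
Its domain consists of the states with $z\in H^2$ and $u,w\in H^1$ that satisfy the
boundary conditions in \eqref{main} and \eqref{fb}.

\begin{theorem}\label{wp}
The operator $\cA$ has a compact inverse and generates a contraction semigroup on
$\mathrm H$.
\end{theorem}
\begin{proof}
Integration by parts and \eqref{kyp} give
$\re\langle\cA X,X\rangle\le-\kappa\|z_x\|^2$. If $\cA X=0$, then $z=0$. The function
$w$ is constant and vanishes at $0$, so $w=0$. Hence $\vec q=0$, and the constant $u$
vanishes by the condition at $l_2$. Thus $\cA$ is injective. After integration,
$\cA X=F$ is a system of $6+n_c$ linear equations for $\vec q$ and six constants of
integration. By injectivity it is uniquely solvable, and
$\|z\|_{H^2}+\|(u,w)\|_{H^1}+|\vec q|\lesssim\|F\|$. The Rellich and Lumer--Phillips
theorems complete the proof.
\end{proof}

\subsection{Contribution of This Paper}
For the designs above, the main theorems of \cite{OKR} are improved in three ways.
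\begin{enumerate}
\item The sufficient condition is replaced by a necessary and sufficient one.
Exponential stability holds exactly for type 2, and for type 1 with mixed $\theta$. The
Lyapunov estimate of the rate is replaced by the optimal rate, expressed through the
zeros of an explicit entire function (Theorem \ref{exp}).
\item If $\theta$ is not mixed, no other control law with a single square-integrable
input gives exponential stability (Theorem \ref{nogo}).
\item Every nondegenerate system of type 1 has energy decay $O(t^{-4})$ for classical
solutions, with \emph{no arithmetic assumption} on $\theta$. The exponent is optimal
unless $\theta$ is mixed. The admissible exponents are also characterized for
degenerate systems of type 1 and for the open loop (Theorem \ref{poly}).
\end{enumerate}
The third result requires both mechanisms. For odd $\theta$, the heat alone leaves
undamped modes, and so does the voltage controller on a clamped beam. Outside the
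degenerate case, the combination of waves that a tip controller misses is always felt at
the joint.

The parity condition is that of \cite{MO}, and the exponent $4$ is the one known for a
single string \cite{ZZ,BPS}. The reduction to a boundary matrix is a standard device for
one-dimensional hyperbolic systems, see e.g.\ \cite{NRL}. Schur complements are also used
to measure resolvent peaks in \cite{Zhou}. The new ingredient is the two-sided estimate
of Theorem \ref{res}, which covers all the designs at once.

Three known results on semigroups in Hilbert spaces are used.
\begin{itemize}
\item[(P)] A $C_0$-semigroup is exponentially stable if and only if the resolvent of its
generator exists and is bounded on $\{\re\lambda\ge0\}$. For a contraction semigroup,
this half-plane can be replaced by $i\mathbb R$ \cite{Pr}.
\item[(AB)] A contraction semigroup whose generator $\cA$ has no spectrum on
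$i\mathbb R$ tends to zero strongly \cite{AB}.
\item[(BT)] For such a semigroup and $s>0$, $\|e^{t\cA}\cA^{-1}\|=O(t^{-1/s})$ as
$t\to\infty$ if and only if $\|(i\omega-\cA)^{-1}\|=O(|\omega|^s)$ as $|\omega|\to\infty$
\cite{BT}.
\end{itemize}

\section{Resolvent Estimates with Static or Hybrid Feedback Controllers}

Let $\tau=\diag(\tau_1,\tau_2)$, and define
\begin{gather*}
\epsilon(\lambda)=\frac{\tanh(l_1\sqrt{\lambda/\kappa})}{\sqrt{\kappa\lambda}},\qquad
K(\lambda)=\xi_1\bme\bme^{\rm T}+G(\lambda)\,\be\be^{\rm T},\\
Y=\sinh(\lambda\tau)+\epsilon\cosh(\lambda\tau)\,\ba\ba^{\rm T},\qquad
\Sigma=\cosh(\lambda\tau)+\epsilon\sinh(\lambda\tau)\,\ba\ba^{\rm T},\qquad
N=\Sigma+KY,
\end{gather*}
\begin{equation}\label{Theta}
\Theta(\lambda)=\cosh\big(l_1\sqrt{\lambda/\kappa}\big)\,\det(\lambda-\mathbf A)\,
\det N(\lambda).
\end{equation}
The factor $\det(\lambda-\mathbf A)$ is $1$ in the static case.

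\begin{lemma}\label{red}
The function $\Theta$ is entire, and its zeros form the spectrum of $\cA$. In each strip
$|\re\lambda|\le r$, the following hold uniformly for large $|\im\lambda|$.
\begin{itemize}
\item[(a)] For each $h\in\mathbb C^2$ there is $\Phi\in\Dom(\cA)$ with
$\|\Phi\|\asymp|h|$ and $\|(\lambda-\cA)\Phi\|\lesssim|Nh|$, whose modal velocity
satisfies $y(l_2)=Yh$.
\item[(b)] The operator $\lambda-\cA$ is invertible if and only if $N(\lambda)$ is, and
then $\|(\lambda-\cA)^{-1}\|\asymp\|N(\lambda)^{-1}\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the extension of $\cA$ obtained by dropping the condition at $l_2$.
That condition is $\mathcal BX=0$, where
\[
\mathcal BX=f(l_2)+\xi_1(\bme\cdot y(l_2))\,\bme
+(\vec c^{\,\rm T}\vec q+d\,\be\cdot y(l_2))\,\be .
\]
By \eqref{modal}, a solution of $\mathcal LX=\lambda X$ with $f(0)=h$ has the form
\[
z(x)=\zeta\,\frac{\sinh(\sqrt{\lambda/\kappa}\,(x+l_1))}{\sqrt{\kappa\lambda}},\quad
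\begin{bmatrix}y\\f\end{bmatrix}(x)=U(x)\begin{bmatrix}z(0)\ba\\h\end{bmatrix},\quad
U(x)=\exp\left(\lambda x\begin{bmatrix}0&V^{-1}\\V^{-1}&0\end{bmatrix}\right),
\]
subject to $\zeta\cosh(l_1\sqrt{\lambda/\kappa})=\ba\cdot h$ and
$(\lambda-\mathbf A)\vec q=(\be\cdot y(l_2))\vec b$. Together with $\mathcal BX=0$, these
constraints form a square linear system for $(\zeta,\vec q,h)$ with entire coefficients.
When the first two factors in \eqref{Theta} are nonzero, eliminating $\zeta$ and $\vec q$
gives a unique solution $X_h$ of $\mathcal LX=\lambda X$ for each $h$, and
\[
y(0)=\epsilon(\ba\cdot h)\ba,\qquad y(l_2)=Yh,\qquad f(l_2)=\Sigma h,\qquad
\mathcal BX_h=Nh .
\]
Hence the determinant of the square system is $\Theta$. By Theorem \ref{wp} the spectrum
consists of eigenvalues, so the first assertion follows.

In the strip, $U(x)$ is uniformly bounded for $|x|\le l_2$. As $|\im\lambda|\to\infty$ we
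have $\re\sqrt\lambda\to\infty$, $\epsilon\to0$ and $(\lambda-\mathbf A)^{-1}\to0$. Thus
$Y,\Sigma,N$ are bounded, $\|X_h\|\lesssim|h|$, and the beam part of $X_h$ satisfies
$|(y,f)(x)|\gtrsim|h|$ at every $x$.

(a) Fix a smooth $\chi$ with $\chi=0$ on $[0,l_2/2]$ and $\chi(l_2)=1$. Let $W$ be the
state with $z=0$, $\vec q=0$ and $(y,f)(x)=\chi(x)U(x-l_2)(0,Nh)$. Then $y(l_2)=0$,
$\mathcal BW=Nh$ and $\|W\|+\|(\lambda-\mathcal L)W\|\lesssim|Nh|$. The state
$\Phi=X_h-W$ agrees with $X_h$ on $[0,l_2/2]$, and so has all the stated properties.

(b) The equivalence follows from \eqref{Theta}, and the lower bound from (a). For the
upper bound, let $F\in\mathrm H$ have heat component $F_0$. Solve
$\lambda z-\kappa z_{xx}=F_0$ with $z(-l_1)=z_x(0)=0$. Self-adjointness gives
$\|z\|\le\|F_0\|/|\im\lambda|$, and $\kappa\|z_x\|^2\le\|F_0\|\|z\|+r\|z\|^2$. Hence
$|z(0)|\lesssim\|F\|$. Next, solve the beam equations by variation of constants from
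$y(0)=z(0)\ba$, $f(0)=0$, and then solve for $\vec q$. This gives $X_F$ with
$(\lambda-\mathcal L)X_F=F$ and $\|X_F\|+|\mathcal BX_F|\lesssim\|F\|$. Then
$(\lambda-\cA)^{-1}F=X_F-X_h$ with $h=N^{-1}\mathcal BX_F$. Since $N$ is bounded,
$\|(\lambda-\cA)^{-1}\|\lesssim1+\|N^{-1}\|\lesssim\|N^{-1}\|$.
\end{proof}

For the rest of this section let $\lambda=i\omega$. The coefficients are real, so it is
enough to take $\omega>0$. Put $C_j=\cos\omega\tau_j$, $S_j=\sin\omega\tau_j$,
$C=\diag(C_1,C_2)$ and $S=\diag(S_1,S_2)$. Then
\begin{equation}\label{YS}
Y=iS+\epsilon C\ba\ba^{\rm T},\qquad \Sigma=C+i\epsilon S\ba\ba^{\rm T}.
\end{equation}
As $\omega\to\infty$,
\begin{equation}\label{asy}
\epsilon=e^{-i\pi/4}(\kappa\omega)^{-1/2}(1+o(1)),\qquad G(i\omega)=d+O(\omega^{-1}).
\end{equation}
Let $\bk=\bme$ if $\xi_1>0$ and $\bk=\be$ if $\xi_1=0$. Define
\[
\Delta(\omega)=\bk\cdot S\be=k_1e_1S_1+k_2e_2S_2 .
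\]
This is the signal that the tip receives from the wave exerting no force on the rod. In
the nondegenerate case $|k_1e_1|\ne|k_2e_2|$. Since $|S_j|\ge1-|C_j|$, we obtain
\begin{equation}\label{dich}
\|C\|+|\Delta|\gtrsim1\quad\text{(nondegenerate case)},\qquad
\Delta=e_1^2(S_1+S_2)\quad\text{(degenerate case)}.
\end{equation}

\begin{lemma}\label{diss}
For $\omega>0$ we have $\re\epsilon>0$, and for all $h\in\mathbb C^2$,
\begin{equation}\label{flux}
\re(Nh\cdot\overline{Yh})=\re\epsilon\,|\ba\cdot h|^2+\xi_1|\bme\cdot Yh|^2
+\re G\,|\be\cdot Yh|^2 .
\end{equation}
The operator $\cA$ has spectrum on $i\mathbb R$ in exactly two situations:
\begin{itemize}
\item[(i)] the loop is open and $\theta$ is odd;
\item[(ii)] the system is degenerate and $\theta=j/\ell$ with $j,\ell$ odd and
$4\mid j+\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
For the heat component of $X_h$ with $\ba\cdot h=1$, integration by parts gives
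$\re\epsilon=\kappa\|z_x\|^2>0$. Along $X_h$ the quantity $\re(f\cdot\bar y)$ is
independent of $x$. Thus $\re(\Sigma h\cdot\overline{Yh})=\re\epsilon\,|\ba\cdot h|^2$,
which gives \eqref{flux}.

Zero is not in the spectrum, and $i\omega$ is an eigenvalue exactly when $Nh=0$ for some
$h\ne0$. In that case each term on the right of \eqref{flux} vanishes. So $h$ is a
multiple of $\be$ and $KY\be=iKS\be=0$. Then $C\be=\Sigma\be=0$, that is, $C=0$.
Conversely, $C=0$ and $KS\be=0$ imply $N\be=0$.

The equation $C=0$ means that $\omega\tau_1=\ell\pi/2$ and $\omega\tau_2=j\pi/2$ with
$j,\ell$ odd. In the open loop $K=0$, which gives (i). Otherwise $KS\be=0$ forces
$\Delta=0$, and is equivalent to it when $\xi_1=0$. By \eqref{dich}, this happens exactly
when the system is degenerate and $S_1=-S_2$. The last equation means $4\mid j+\ell$.
\end{proof}

Let $\varsigma(\omega)=\min_{|h|=1}|N(i\omega)h|$. This quantity will be compared with
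\begin{equation}\label{Psi}
\Psi(\omega)=\begin{cases}
1&\text{for type 2},\\
\|C\|^2+\omega^{-1/2}\Delta^2&\text{for type 1},\\
\min\{\omega^{-1/2},\ \omega^{1/2}\Lambda^2+\Delta^2\re G(i\omega)\}&\text{for type 0},
\end{cases}
\end{equation}
where, for type 0, $\Lambda=|N\be|=|C\be+iG(i\omega)\Delta\be|$. By \eqref{asy},
\begin{equation}\label{CL}
\|C\|\lesssim\Lambda+\omega^{-1}\qquad\text{for type 0}.
\end{equation}
If $\xi_1>0=d$, then $\Psi\gtrsim\omega^{-1/2}$ by \eqref{dich}, while deleting $G$ from
$N$ changes $\varsigma$ by only $O(\omega^{-1})$. In the next two lemmas we may therefore
assume, for type 1, that $K=\varkappa\,\bk\bk^{\rm T}$, where $\varkappa=\xi_1$ or
$\varkappa=G(i\omega)$ has a positive limit.

\begin{lemma}\label{low}
For large $\omega$, $\varsigma(\omega)\gtrsim\Psi(\omega)$.
\end{lemma}
\begin{proof}
Let $|h|=1$ and $r=|Nh|\lesssim1$. Each term on the right of \eqref{flux} is
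$\lesssim r$. In particular,
\begin{equation}\label{ah}
|\ba\cdot h|\lesssim\omega^{1/4}\sqrt r .
\end{equation}

\emph{Type 2.} Since $\bme,\be$ form a basis, $|Yh|\lesssim\sqrt r$, and so
$|\Sigma h|\lesssim\sqrt r$. The matrix $U(l_2)$ is unitary. Hence
$1\le|Yh|^2+|\Sigma h|^2\lesssim r$.

\emph{Type 1.} Here $|\bk\cdot Yh|\lesssim\sqrt r$, and again
$|\Sigma h|\lesssim\sqrt r$. By \eqref{YS} and \eqref{ah},
\[
|Ch|+|\bk\cdot Sh|\lesssim\sqrt r .
\]
Suppose $|h_1|\ge|h_2|$; the other case is symmetric. Then $|C_1|\lesssim\sqrt r$. The
identity $k_1S_1C_2h_1=C_2(\bk\cdot Sh)-k_2S_2C_2h_2$ gives $|S_1C_2|\lesssim\sqrt r$.
Thus $|C_2|\le|S_1C_2|+|C_1|\lesssim\sqrt r$. Next, the bounded matrix with rows
$\ba^{\rm T}$ and $\bk^{\rm T}S$ has determinant equal to a fixed nonzero multiple of
$\Delta$. Therefore
$|\Delta|\lesssim|\ba\cdot h|+|\bk\cdot Sh|\lesssim\omega^{1/4}\sqrt r$. These bounds give
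$\Psi\lesssim r$.

\emph{Type 0.} We may assume $r\le c_0\omega^{-1/2}$ for a small fixed $c_0>0$. Write
$h=\zeta\be+\zeta'\ba$. By \eqref{ah},
$|\zeta'|\lesssim\omega^{1/4}\sqrt r\le\sqrt{c_0}$, so $|\zeta|\asymp1$. By
\eqref{YS}, \eqref{asy} and \eqref{CL}, $|N\ba|\lesssim\Lambda+\omega^{-1/2}$. Hence
\[
\Lambda\lesssim r+|\zeta'|\,(\Lambda+\omega^{-1/2}).
\]
For small $c_0$ the term $|\zeta'|\Lambda$ is absorbed. This leaves
$\Lambda\lesssim\omega^{-1/4}\sqrt r$, that is, $\omega^{1/2}\Lambda^2\lesssim r$.
Finally, $\be\cdot Yh=i\zeta\Delta+O(|\zeta'|)$ and $\re G\lesssim\omega^{-1}$, so
\[
\Delta^2\re G\lesssim\re G\,|\be\cdot Yh|^2+\omega^{-1}|\zeta'|^2\lesssim r .\qedhere
\]
\end{proof}

\begin{lemma}\label{up}
For each large $\omega$ there is $\omega'$ with $|\omega'-\omega|\le\pi/\tau_1$ and
$\varsigma(\omega')\lesssim\Psi(\omega)$.
\end{lemma}
\begin{proof}
Type 2 is trivial because $N$ is bounded. At a large frequency with $\|C\|\le1/2$, the
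matrices $S$ and $Y$ have bounded inverses. Put $\tilde\ba=S^{-1}\ba$. From \eqref{YS},
\[
\Sigma=-iCS^{-1}Y+i\epsilon\,\tilde\ba\ba^{\rm T},\qquad
\tilde\ba^{\rm T}Y=(i+\epsilon\,\tilde\ba\cdot C\ba)\,\ba^{\rm T}.
\]
Consequently
\[
H:=NY^{-1}=-iCS^{-1}+\tilde\epsilon\,\tilde\ba\tilde\ba^{\rm T}+K,\qquad
\tilde\epsilon=\frac{\epsilon}{1-i\epsilon\,\tilde\ba\cdot C\ba}.
\]
The matrix $H$ is symmetric, and
$\re\tilde\epsilon\asymp|\tilde\epsilon|\asymp\omega^{-1/2}$. Let $\eta,\eta'$ be a real
orthonormal basis with $\eta'\cdot H\eta'\ne0$. The vector
$\eta-\frac{\eta'\cdot H\eta}{\eta'\cdot H\eta'}\,\eta'$ has norm at least $1$, and $H$
maps it to
$\big(\eta\cdot H\eta-\frac{(\eta'\cdot H\eta)^2}{\eta'\cdot H\eta'}\big)\eta$. Thus
\begin{equation}\label{schur}
\varsigma\lesssim|\eta\cdot H\eta|+\frac{|H\eta|^2}{|\eta'\cdot H\eta'|}.
\end{equation}
Below we use that $C$, $\Delta$ and $\Lambda$ are uniformly Lipschitz in $\omega$.

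\emph{Type 1.} If $\|C(\omega)\|$ exceeds a small fixed constant, take $\omega'=\omega$.
Otherwise choose $\eta\perp\bk$. The function
$\varphi(\omega)=\sum_j\eta_j^2\cot\omega\tau_j$ satisfies $|\varphi|\lesssim\|C\|$ and
$\varphi'\le-\tau_1$ wherever $\|C\|\le1/2$. So it has a zero $\omega'$ with
$|\omega'-\omega|\lesssim\|C(\omega)\|$. Since $\ba\perp\be$ and $\eta\perp\bk$, the
number $\tilde\ba\cdot\eta$ is a fixed multiple of $\Delta/(S_1S_2)$. At $\omega'$ we
therefore have
\[
|\eta\cdot H\eta|\lesssim\omega^{-1/2}\Delta^2,\qquad
|H\eta|\lesssim\|C\|+\omega^{-1/2}|\Delta|,\qquad
\re(\eta'\cdot H\eta')\ge|\bk|^2\re\varkappa\gtrsim1 .
\]
By \eqref{schur} and the Lipschitz bounds,
$\varsigma(\omega')\lesssim\Psi(\omega')\lesssim\Psi(\omega)$.

\emph{Type 0.} If $\Psi(\omega)=\omega^{-1/2}$, let $\omega'$ be the nearest zero of
$C_1$. There the first column of $N$ is $O(\omega^{-1/2})$, as required.

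Otherwise $\Lambda(\omega)<\omega^{-1/2}$, and $\|C(\omega)\|$ is small by \eqref{CL}.
Choose $\eta=S\be/|S\be|$, which is orthogonal to $\tilde\ba$. Then $|HS\be|=\Lambda$ and
\[
S\be\cdot HS\be=\Delta^2\re G+i\varphi,\qquad
\varphi=\Delta^2\im G-\sum_je_j^2S_jC_j .
\]
Hence $|\varphi|\lesssim\Lambda$. Wherever $\|C\|\le1/2$, we have
$\varphi'=\sum_je_j^2\tau_j(S_j^2-C_j^2)+O(\omega^{-1})\gtrsim1$. So $\varphi$ has a zero
$\omega'$ with $|\omega'-\omega|\lesssim\Lambda(\omega)$. Since
$\re(\eta'\cdot H\eta')\ge|\tilde\ba|^2\re\tilde\epsilon\gtrsim\omega^{-1/2}$,
\eqref{schur} at $\omega'$ yields
\[
\varsigma(\omega')\lesssim\Delta(\omega')^2\re G(i\omega')+\omega^{1/2}\Lambda(\omega')^2 .
\]
The function $\re G(i\omega)$ is rational in $\omega$, so
$\re G(i\omega')\lesssim\re G(i\omega)$. The Lipschitz bounds now give
$\varsigma(\omega')\lesssim\Psi(\omega)$.
\end{proof}

\begin{theorem}\label{res}
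For every static or hybrid design and all large $\omega$,
\[
\|(i\omega-\cA)^{-1}\|\lesssim\frac1{\Psi(\omega)}
\lesssim\sup_{|\omega'-\omega|\le\pi/\tau_1}\|(i\omega'-\cA)^{-1}\|,
\]
where $1/0=\infty$ and the resolvent norm at an eigenvalue is $\infty$.
\end{theorem}
\begin{proof}
Since $\|N^{-1}\|=1/\varsigma$, this follows from Lemmas \ref{red}(b), \ref{low} and
\ref{up}.
\end{proof}

\section{Exponential Stability with Static or Hybrid Feedback Controllers}

From now on, $n$ denotes a positive odd integer. Put
\[
\omega_n=\frac{n\pi}{2\tau_1},\qquad \delta(n)=\dist(n\theta,2\mathbb Z+1),\qquad
\delta_*(n)=\dist(n\theta+n,4\mathbb Z)\ge\delta(n),
\]
and define
\begin{equation}\label{psi}
\psi(n)=\begin{cases}
\delta(n)^2+n^{-1/2}&\text{for type 1, nondegenerate},\\
\min\{\delta(n)^2+n^{-1/2},\ \delta_*(n)^2\}&\text{for type 1, degenerate},\\
\min\{n^{-1/2},\ n^{1/2}\delta(n)^2\}&\text{for the open loop}.
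\end{cases}
\end{equation}

\begin{lemma}\label{peaks}
In the three cases of \eqref{psi}, for large $n$ and
$|\omega-\omega_n|\le\pi/(2\tau_1)$, we have
$\Psi(\omega)\gtrsim\Psi(\omega_n)\asymp\psi(n)$.
\end{lemma}
\begin{proof}
On this interval $|\omega-\omega_n|\lesssim|C_1(\omega)|$. Hence
$\|C(\omega_n)\|\lesssim\|C(\omega)\|$ and
$|\Delta(\omega_n)|\lesssim|\Delta(\omega)|+\|C(\omega)\|$. In the open loop $G=0$ and
$\Lambda\asymp\|C\|$. This proves the first inequality.

At $\omega_n$ we have $C_1=0$ and $|C_2|\asymp\delta(n)$. With \eqref{dich}, this settles
the first and third cases. In the second case,
\[
|S_1+S_2|=1+S_1S_2=1-\cos\big(\omega_n(\tau_1+\tau_2)\big)=1-\cos(\pi\delta_*/2).
\]
If $\delta_*\le1$, then $\delta=\delta_*$ and $\Psi(\omega_n)\asymp\delta_*^2=\psi(n)$. If
$\delta_*>1$, then $|S_1+S_2|\ge1$ and
$\Psi(\omega_n)\asymp\delta^2+n^{-1/2}\asymp\psi(n)$.
\end{proof}

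For $r\ge1$, let $\mathcal D_r$ be the set of $\theta$ such that
$\dist(\ell\theta,\mathbb Z)\gtrsim\ell^{-r}$ for all integers $\ell\ge1$. The set
$\mathcal D_1$ of badly approximable numbers contains the quadratic irrationals. For $r>1$,
$\mathcal D_r$ has full measure by the Borel--Cantelli lemma. The irrational case of the
next lemma is Chebyshev's classical argument for inhomogeneous approximation.

\begin{lemma}\label{arith}
\begin{itemize}
\item[(a)] If $\theta$ is mixed, then $\inf_n\delta(n)>0$. If $\theta=j/\ell$ with
$j,\ell$ odd, then $\delta$ vanishes at all odd multiples of $\ell$.
\item[(b)] If $\theta$ is irrational, then $\delta_*(n)\le48/n$ for infinitely many $n$.
\item[(c)] If $\theta\in\mathcal D_r$, then for every integer $Q\ge1$ there is
$n\in[4Q,8Q]$ with $\delta_*(n)\lesssim n^{-1/r}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\theta=j/\ell$ with $j,\ell$ of different parity, then $nj-n'\ell$ is odd for all odd
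$n,n'$. So $\delta\ge1/\ell$. The second claim of (a) is clear.

Suppose that $j,\ell$ are coprime, $1\le\ell\le Q$ and $|\ell\theta-j|\le1/Q$. For
$0\le k<\ell$, the points $kj/\ell$ run through all multiples of $1/\ell$ modulo $1$, and
$|k\theta-kj/\ell|\le1/\ell$. Hence some such $k$ satisfies
\[
\dist\Big((Q+k)\theta+\frac{\theta+1}4,\ \mathbb Z\Big)\le\frac3{2\ell}.
\]
Then $n=4(Q+k)+1$ lies in $[4Q,8Q]$, and $\delta_*(n)\le6/\ell$. For (b), let $j/\ell$ run
through the convergents of $\theta$ and take $Q=\ell$. For (c), Dirichlet's theorem
provides $j,\ell$ for every $Q$, and $\theta\in\mathcal D_r$ forces $\ell\gtrsim Q^{1/r}$.
\end{proof}

\begin{theorem}\label{exp}
For a static or hybrid design, the system \eqref{main}, \eqref{fb} is exponentially stable
if and only if
\begin{itemize}
\item[(i)] $\xi_1>0$ and $d>0$, or
\item[(ii)] exactly one of $\xi_1,d$ is positive and $\theta$ is mixed.
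\end{itemize}
In these cases $\sigma_*:=-2\sup\{\re\lambda:\Theta(\lambda)=0\}$ is positive. An estimate
\[
E(t)\le M_\sigma e^{-\sigma t}E(0),\qquad t\ge0,
\]
valid for all solutions, holds for every $\sigma<\sigma_*$ and for no $\sigma>\sigma_*$.
\end{theorem}
\begin{proof}
By (P) and Theorem \ref{res}, exponential stability is equivalent to the absence of
imaginary spectrum together with $\liminf_{\omega\to\infty}\Psi(\omega)>0$. The second
condition holds for type 2 and fails for type 0. For type 1 we have
$\delta^2\le\psi\le\delta^2+n^{-1/2}$. By Lemmas \ref{peaks} and \ref{arith}, the condition
then holds exactly when $\theta$ is mixed. In cases (i) and (ii), Lemma \ref{diss} excludes
imaginary spectrum. This proves the criterion, and $\sigma_*>0$ follows.

Eigenfunctions rule out $\sigma>\sigma_*$. Let $0<\sigma<\sigma_*$. By (P) applied to
$\cA+\sigma/2$, it suffices to bound the resolvent on $\re\lambda\ge-\sigma/2$. It is
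bounded on compact subsets of this half-plane, and on $\re\lambda\ge1$ by contractivity.
Suppose it is unbounded. By Lemma \ref{red}(b), there are $\lambda_k$ with
\[
|\im\lambda_k|\to\infty,\qquad \re\lambda_k\to x_0\in[-\sigma/2,1],\qquad
\det N(\lambda_k)\to0 .
\]
Along a subsequence, $\tau_j\im\lambda_k\to\vartheta_j$ modulo $2\pi$. The functions
$\zeta\mapsto\det N(\zeta+i\im\lambda_k)$ then converge locally uniformly to
\[
D(\zeta)=\det(\cosh Z+K_\infty\sinh Z),\qquad Z=\diag(\zeta\tau_j+i\vartheta_j),\qquad
K_\infty=\xi_1\bme\bme^{\rm T}+d\,\be\be^{\rm T},
\]
and $D(x_0)=0$. As $\zeta\to+\infty$, the matrix $(\cosh Z+K_\infty\sinh Z)e^{-Z}$ tends
to the invertible matrix $(I+K_\infty)/2$. So $D\not\equiv0$. By Hurwitz's theorem, $\Theta$
has zeros whose real parts tend to $x_0>-\sigma_*/2$. This contradicts the definition of
$\sigma_*$.
\end{proof}

The restriction in (ii) is not caused by the form \eqref{fb} of the feedback. Let $\cA_0$
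be the open-loop operator, and let $J(z,u,w)=(z,-u,w)$. For
$g=(g_1,g_2)\in L^2_{\rm loc}$, a \emph{solution} of \eqref{main} means a function
$X\in C([0,\infty);\mathrm H_0)$ such that, in the sense of distributions,
\begin{equation}\label{weak}
\frac d{dt}\langle X,J\Phi\rangle=\langle X,J\cA_0\Phi\rangle
+g\cdot\overline{w_\Phi(l_2)}\qquad\text{for all }\Phi\in\Dom(\cA_0).
\end{equation}
Here $w_\Phi$ is the velocity component of $\Phi$. Classical solutions satisfy \eqref{weak}
by integration by parts. The next proof is a form of the Hautus test for optimizability
\cite{WR}; compare \cite{MO} for the clamped beam.

\begin{theorem}\label{nogo}
Suppose that $\theta$ is not mixed, and fix one of the inputs $g_1,g_2$ to be zero. The
initial states for which some choice of the other input in $L^2(0,\infty)$ gives a solution
with $\int_0^\infty\|X(t)\|^2dt<\infty$ form a meagre subset of $\mathrm H_0$.
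\end{theorem}
\begin{proof}
In this proof let $\bk=\bme$ if $g_1$ is the active input, and $\bk=\be$ otherwise. Let
$\eta\perp\bk$ be a real unit vector. By Lemma \ref{arith}, $C(\omega_n)\to0$ along a
sequence $n\to\infty$. Take $h=S(\omega_n)\eta$. In the open loop $N=\Sigma$, so \eqref{YS}
gives $|h|\to1$, $Nh\to0$ and $\bk\cdot Yh\to0$. Lemma \ref{red}(a) provides
$\Phi_n\in\Dom(\cA_0)$ and positive numbers $r_n\to0$ such that $\|\Phi_n\|\asymp1$,
$\|(i\omega_n-\cA_0)\Phi_n\|\le r_n$, and the active component of $w_{\Phi_n}(l_2)$ has
modulus at most $r_n$.

Let $X$ and $g$ be square integrable, and put $\varphi_n=\langle X,J\Phi_n\rangle$. Then
$\|\varphi_n\|_{L^2}\lesssim\|X\|_{L^2}$, and \eqref{weak} gives
$\|\varphi_n'+i\omega_n\varphi_n\|_{L^2}\le r_n(\|X\|_{L^2}+\|g\|_{L^2})$. Integrating the
derivative of $|\varphi_n|^2$ yields
\[
|\langle X(0),J\Phi_n\rangle|^2
\le2\|\varphi_n\|_{L^2}\|\varphi_n'+i\omega_n\varphi_n\|_{L^2}=O(r_n).
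\]
So the functionals $\langle\,\cdot\,,r_n^{-1/2}J\Phi_n\rangle$ are bounded at $X(0)$. Their
norms tend to infinity. By the Banach--Steinhaus theorem, the set of such $X(0)$ is meagre.
\end{proof}

\section{Sharp Polynomial Decay with One or No Feedback Controller}

Let $\cE(t)=\|e^{t\cA}\cA^{-1}\|^2$. This is the smallest factor for which all classical
solutions satisfy $E(t)\le\frac12\cE(t)\|\cA X(0)\|^2$. The estimates below refer to
$t\to\infty$.

\begin{lemma}\label{rates}
Let $s>0$.
\begin{itemize}
\item[(a)] If $\cA$ has no imaginary spectrum, then $E(t)\to0$ for every solution. Moreover,
$\cE(t)=O(t^{-2/s})$ if and only if $\liminf_{\omega\to\infty}\omega^s\Psi(\omega)>0$.
\item[(b)] In the cases of \eqref{psi}, $\cE(t)=O(t^{-2/s})$ if and only if
$\inf_nn^s\psi(n)>0$.
\item[(c)] In the cases of \eqref{psi}, suppose that $\psi(n)\lesssim n^{-s}$ on an infinite
set of $n$. Then $\limsup t^{2/s}\cE(t)>0$. If this set meets $[4Q,8Q]$ for all large
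integers $Q$, then $\cE(t)\gtrsim t^{-2/s}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from (AB), (BT) and Theorem \ref{res}.

By Lemma \ref{diss}, imaginary spectrum occurs in the cases of \eqref{psi} exactly when
$\psi$ has a zero. Both conditions in (b) then fail. Otherwise, (b) follows from (a) and
Lemma \ref{peaks}.

For (c), take a large $n$ in the set. Lemmas \ref{peaks}, \ref{up} and \ref{red}(a) give
$\omega'\asymp n$ and a unit vector $\Phi\in\Dom(\cA)$ with
$\|(i\omega'-\cA)\Phi\|\le c_1n^{-s}$, where $c_1$ is independent of $n$. Then
$\|\cA\Phi\|\lesssim n$, and Duhamel's formula gives
$\|e^{t\cA}\Phi-e^{i\omega't}\Phi\|\le c_1tn^{-s}$. Hence $\cE(t)\gtrsim n^{-2}$ for
$t\le n^s/(2c_1)$. Taking $t=n^s/(2c_1)$ proves the first claim. For the second, given $t$,
choose $Q\asymp t^{1/s}$ with $(4Q)^s\ge2c_1t$.
\end{proof}

\begin{theorem}\label{poly}
Consider a static or hybrid design, and let $s>0$.
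\begin{itemize}
\item[(a)] Suppose that $\xi_1>0=d$, or that $d>0=\xi_1$ and
$\mu\alpha^2\ne\rho\alpha_1\beta$. Then, for every $\theta$,
\[
E(t)\lesssim t^{-4}\|\cA X(0)\|^2,\qquad X(0)\in\Dom(\cA).
\]
If $\theta$ is not mixed, then $\limsup t^4\cE(t)>0$. If $\theta$ is odd or lies in the
full-measure set $\mathcal D_4$, then $\cE(t)\asymp t^{-4}$.

\item[(b)] Suppose that $d>0=\xi_1$, $\mu\alpha^2=\rho\alpha_1\beta$, and $\theta$ is not
mixed. Then
\[
\cE(t)=O(t^{-2/s})\iff s\ge\tfrac12\ \text{ and }\ \inf_nn^s\delta_*(n)^2>0 .
\]
For irrational $\theta$, $\limsup t\,\cE(t)>0$. For $\theta\in\mathcal D_1$,
$\cE(t)\asymp t^{-1}$.

\item[(c)] In the open loop,
\[
\cE(t)=O(t^{-2/s})\iff s\ge\tfrac12\ \text{ and }\ \inf_nn^{s+1/2}\delta(n)^2>0 .
\]
For mixed $\theta$, $\cE(t)\asymp t^{-4}$. For irrational $\theta$,
$\limsup t^{4/3}\cE(t)>0$. For $\theta\in\mathcal D_1$, $\cE(t)\asymp t^{-4/3}$. For almost
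every $\theta$, $\cE(t)=O(t^{-4/3+\varepsilon})$ for all $\varepsilon>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Each claim follows by inserting Lemma \ref{arith} into \eqref{psi} and applying Lemma
\ref{rates}.

(a) The system is nondegenerate of type 1, so $\psi(n)\ge n^{-1/2}$. This gives the upper
bound with $s=1/2$. Also, $\psi(n)\lesssim n^{-1/2}$ whenever $\delta(n)\lesssim n^{-1/4}$.
If $\theta$ is not mixed, this holds for infinitely many $n$. If $\theta$ is odd or lies in
$\mathcal D_4$, it holds for some $n$ in every interval $[4Q,8Q]$ with $Q$ large.

(b) As in (a), $\inf_nn^s(\delta(n)^2+n^{-1/2})>0$ exactly when $s\ge1/2$. This gives the
equivalence. For irrational $\theta$ we have $\psi(n)\le\delta_*(n)^2\lesssim n^{-2}$
infinitely often. For $\theta\in\mathcal D_1$ this holds for some $n$ in every interval
$[4Q,8Q]$, while $\delta_*(n)\ge\dist(n\theta,\mathbb Z)\gtrsim n^{-1}$ for all $n$. Take
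$s=2$.

(c) The equivalence is immediate from \eqref{psi}. For mixed $\theta$,
$\psi(n)\asymp n^{-1/2}$. At the integers used in (b),
$\psi(n)\le n^{1/2}\delta_*(n)^2\lesssim n^{-3/2}$, which gives the lower bounds with
$s=3/2$. If $\theta\in\mathcal D_r$, then $\delta(n)\gtrsim n^{-r}$, so $s=2r-1/2$ is
admissible. Take $r=1$ for $\mathcal D_1$, and let $r\downarrow1$ along a sequence for the
last claim.
\end{proof}

\begin{remark}
Take $\alpha_1=\beta=\gamma=\mu=1$ and $\rho=4$. Then \eqref{deg} holds and
$\theta=(3+\sqrt5)/2\in\mathcal D_1$. With static feedback, two controllers give exponential
decay. The strain controller alone gives $\cE\asymp t^{-4}$, no controller gives
$\cE\asymp t^{-4/3}$, and the voltage controller alone gives $\cE\asymp t^{-1}$. Thus
switching on a dissipative controller can make the decay strictly slower. On the other hand,
$\rho=\mu=\alpha_1=\beta=1$ and $\gamma^2=1/2$ give $\theta=2$, and then either controller
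alone is exponentially stabilizing.
\end{remark}

\begin{remark}
The scalar dynamic controller recalled in \cite[Remark 1]{OKR} has
$G(\lambda)=\xi_2/(1+\lambda)$ with $\xi_2>0$, so $d=0$. Combined with $\xi_1>0$, it gives
exponential stability exactly for mixed $\theta$, and the optimal rate $t^{-4}$ otherwise.
Suppose instead that $\xi_1=0$ and that \eqref{deg} fails. Then \eqref{dich} and \eqref{CL}
give $\Lambda+|\Delta|\gtrsim1$, so $\Psi\gtrsim\re G(i\omega)\gtrsim\omega^{-2}$. By Lemmas
\ref{diss} and \ref{rates}(a), $\cE(t)=O(t^{-1})$ for every $\theta$. This last bound is not
claimed to be optimal.
\end{remark}

\section{Conclusion \& Future Work}
For the static and hybrid designs considered here, the second direct gain is needed for
exponential stability exactly when $\theta$ is not mixed. When it is absent, the heat in the
rod still secures the rate $t^{-4}$ for every nondegenerate system.

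Two questions remain open. For hybrid designs with $\xi_1=d=0$, Lemma \ref{rates}(a)
determines the polynomial rates through the explicit function $\Psi$, but that criterion has
not been reduced here to an arithmetic condition on $\theta$. It would also be useful to know
whether the finite-difference reduction proposed in \cite{OKR} retains the one-controller
rates uniformly in the mesh size.

\begin{thebibliography}{99}\small
\bibitem{ANOR} M. Akil, S. Nicaise, A. \"O. \"Ozer and V. R\'egnier, Stability results for
novel serially-connected magnetizable piezoelectric and elastic smart-system designs,
arXiv:2303.05882.
\bibitem{AB} W. Arendt and C. J. K. Batty, Tauberian theorems and stability of one-parameter
semigroups, \emph{Trans. Amer. Math. Soc.} 306 (1988), 837--852.
\bibitem{BPS} C. J. K. Batty, L. Paunonen and D. Seifert, Optimal energy decay in a
one-dimensional coupled wave-heat system, \emph{J. Evol. Equ.} 16 (2016), 649--664.
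\bibitem{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator
semigroups, \emph{Math. Ann.} 347 (2010), 455--478.
\bibitem{HZ} Z.-J. Han and E. Zuazua, Decay rates for 1-d heat-wave planar networks,
\emph{Netw. Heterog. Media} 11 (2016), 655--692.
\bibitem{ISV} I. Issa, A. Soufyane and O. Vera Villagran, Asymptotic behavior of a
transmission heat/piezoelectric smart material with internal fractional dissipation law,
arXiv:2404.07997.
\bibitem{Kh} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.
\bibitem{MO} K. A. Morris and A. \"O. \"Ozer, Modeling and stabilizability of
voltage-actuated piezoelectric beams with magnetic effects, \emph{SIAM J. Control Optim.} 52
(2014), 2371--2398.
\bibitem{NRL} A. F. Neves, H. S. Ribeiro and O. Lopes, On the spectrum of evolution operators
generated by hyperbolic systems, \emph{J. Funct. Anal.} 67 (1986), 320--344.
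\bibitem{NPS} S. Nicaise, L. Paunonen and D. Seifert, Stability of abstract coupled systems,
arXiv:2403.15253.
\bibitem{O} A. \"O. \"Ozer, Further stabilization results for voltage-actuated piezoelectric
beams with magnetic effects, arXiv:1311.2053.
\bibitem{OKR} A. \"O. \"Ozer, I. Khalilullah and U. Rasaq, The exponential stabilization of a
heat and piezoelectric beam interaction with static or hybrid feedback controllers,
arXiv:2311.05306.
\bibitem{Pr} J. Pr\"uss, On the spectrum of $C_0$-semigroups, \emph{Trans. Amer. Math. Soc.}
284 (1984), 847--857.
\bibitem{WR} G. Weiss and R. Rebarber, Optimizability and estimatability for
infinite-dimensional linear systems, \emph{SIAM J. Control Optim.} 39 (2000), 1204--1232.
\bibitem{thesis} Western Kentucky University, Department of Mathematics, M.S. thesis no.~3787,
December 2024, \url{https://digitalcommons.wku.edu/theses/3787}.
\bibitem{ZZ} X. Zhang and E. Zuazua, Polynomial decay and control of a 1-d
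hyperbolic-parabolic coupled system, \emph{J. Differential Equations} 204 (2004), 380--438.
\bibitem{Zhou} J. Zhou, Weighted resolvent peaks and non-resonant caps for coupled contraction
semigroups, arXiv:2612.01137.
\end{thebibliography}
\end{document}
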